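# The Gain Cost of Fisher Memory in Linear Recurrent Systems

Claude

*Autonomous unpublished manuscript*

### Sharp capacity laws under a one-sided power bound

## Abstract

A noisy linear recurrent system of dimension $N$ has $N$ units of Fisher memory to share among its write directions. Only non-normal dynamics can share them unevenly. We determine how much one direction can receive when the transient gain $\max_k\|W^k\|_2$ is at most $K$, optimizing over all real carriers $W$ and all horizons.

As $N\to\infty$, the largest attainable fraction of the budget is $\operatorname{sech}^2\!\big(\ln N/(\pi K)\big)+o(1)$, uniformly in $K$. Logarithmic gain is therefore necessary and sufficient for extensive total memory, whereas feedforward carriers need gain of order $\sqrt N$. At each fixed $K>1$ the optimum has exact order $N^{(2/\pi)\arccos(1/K)}$. At $K=1$ the stationary optimum is exactly the harmonic number $H_N$, attained by the delay line.

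Above unit gain, our constructions use geometrically spaced lifetimes and need exponentially long horizons. The upper bounds assume nothing about the spectrum, including stability or diagonalizability.

## 1. Introduction

A recurrent system can protect an input from noise by amplifying it. We ask how much memory a given amount of amplification can buy.

Ganguli, Huh and Sompolinsky [1] showed that total Fisher memory equals one for normal carriers and never exceeds $N$. They bounded the memory at each lag by that of a delay line, and tied extensive memory to superlinear amplification lasting for a time of order $N$. This picture has guided the design of non-normal recurrent networks [3, 4].

Lee [2] developed the finite-horizon theory, in which a Fisher operator of trace $N$ allocates memory among write directions. For carriers whose positive and negative powers are bounded, that paper identifies the limiting operator. It also measures best-direction memory against forward gain and reports an exploratory logarithmic fit for one family. The envelope of such curves over all carriers is left undetermined.

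We find this envelope in three regimes:

- **Extensive memory.** The attainable fraction of the trace budget converges to an explicit function of $K/\ln N$. Any gain with $K/\ln N\to\infty$ captures almost the whole budget, so superlinear amplification is not necessary for extensive total memory.
- **Fixed gain.** Every $K>1$ permits polynomial growth in $N$. We determine the order, with no logarithmic gap.
- **Unit gain.** No stable contraction has more stationary Fisher memory than the delay line.

The main difficulty is the upper bound. A general carrier may mix Jordan blocks, rotations and time scales in any way. We show that its memory is nevertheless carried by $N$ approximate eigenvectors, which nearly form a basis with basis constant $K$ when ordered by lifetime. Proofs are in Appendix A.

## 2. Fisher memory under a gain constraint

We use the model of [1, 2]: $x_{t+1}=Wx_t+vs_t+z_t$, with $W\in\mathbb R^{N\times N}$, a unit write vector $v$, independent noise $z_t\sim\mathcal N(0,I)$ and $x_0=0$. At horizon $n$,
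$$
C_n=\sum_{k<n}W^k(W^k)^\top,\qquad J_n(k)=\|C_n^{-1/2}W^kv\|^2,\qquad \sum_{k<n}J_n(k)=v^\top M_nv .
$$
The trace budget is $\operatorname{tr}M_n=N$. If $W$ is stable, meaning that its spectral radius is below one, we also allow $n=\infty$.

**Definition (capacity at gain $K$).** For $K\ge1$,
$$
\mathcal J(N,K)=\sup\Big\{\lambda_{\max}(M_n):\ 1\le n<\infty,\ \max_{0\le k\le n}\|W^k\|_2\le K\Big\}.
$$
The constrained quantity is the forward gain $\sigma_n^+$ of [2]. Let $\mathcal J_\infty(N,K)$ be the supremum of $\lambda_{\max}(M_\infty)$ over stable carriers with $\sup_k\|W^k\|_2\le K$.

**Lemma 2.1 (lag bound [1]).** At gain $K$, $J_n(k)\le K^2/(K^2+k)$. Hence, for integers $0\le t<t'\le n$,
$$
\sum_{t\le k<t'}J_n(k)\le K^2\Big(1+\ln\frac{t'}{t+1}\Big).\tag{1}
$$

A chain with weights $K,1,\dots,1$ attains the first bound for every $k<N$. The best total among feedforward (nilpotent) carriers is thus $\sum_{k<N}K^2/(K^2+k)$.

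**Lemma 2.2 (horizon reduction).** For $0<\eta\le1/2$,
$$
\mathcal J_\infty\le\mathcal J\le\frac{e^{2\eta}}{1-\eta^2}\,\mathcal J_\infty+K^2\Big(1+\ln\frac{\ln(K/\eta)}{\eta}\Big).
$$

**Notation.** For $K>1$ put
$$
\gamma=\frac1\pi\arcsin\frac1K,\qquad \alpha=1-2\gamma,\qquad \rho=\cos\pi\gamma=\sqrt{1-K^{-2}},\qquad \zeta(z)=\ln\frac{1+z}{1-z}.
$$
Integrals over the circle use $d\theta/2\pi$ on $[-\pi,\pi]$. Constants implied by $\lesssim$ are absolute unless stated otherwise.

## 3. Exact gain–capacity laws

### 3.1 Attainable fraction of the trace budget

**Theorem 3.1 (budget law).**
$$
\boxed{\ \lim_{N\to\infty}\ \sup_{K\ge1}\left|\frac{\mathcal J(N,K)}{N}-\operatorname{sech}^2\!\Big(\frac{\ln N}{\pi K}\Big)\right|=0.\ }
$$
The same holds for $\mathcal J_\infty$.

For $0<\delta<1$, the threshold gain for placing $\delta N$ units in one direction is therefore
$$
(1+o(1))\,\frac{\ln N}{\pi\operatorname{arcosh}(\delta^{-1/2})}.
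$$
Half of the budget costs about $0.361\ln N$.

### 3.2 Polynomial capacity at fixed gain

**Theorem 3.2 (exact order).** For each $K>1$ there is $c_K<\infty$ such that, for all $N$,
$$
\boxed{\ \pi^{-2}N^{\alpha}\le\mathcal J_\infty(N,K)\le\mathcal J(N,K)\le c_KN^{\alpha},\qquad \alpha=\frac2\pi\arccos\frac1K.\ }
$$

Gain $\sqrt2$ gives order $N^{1/2}$, and gain $2$ gives order $N^{2/3}$.

### 3.3 Delay-line optimality at unit gain

**Theorem 3.3 (contractions).** With $H_N=1+\frac12+\dots+\frac1N$,
$$
\boxed{\ \mathcal J_\infty(N,1)=H_N,\qquad H_N\le\mathcal J(N,1)\le2+\ln N.\ }
$$

### Classical ingredients, and what is added

*Conditional bases.* Exponentials in a weighted $L^2$ space can form a conditional basis [5], and the Helson–Szegő criterion [6] controls its constant. The relation $K=\sec(\pi\alpha/2)$ is familiar as the norm of the Riesz projection for a power weight [7]. Attaching lacunary eigenvalues to a conditional basis is a standard source of counterexamples [8, 9].

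*Analytic tools.* We use the Takenaka–Malmquist functions [10], Dirichlet's simultaneous approximation theorem, averaging over translates as in transference [11], and the IMS localization identity [12].

*Hyperbolic geometry.* Let $d\mu=dx\,dy/(\pi(1-|z|^2)^2)$ on the unit disc. Kulikov [13, Theorem 3.1] proved that if $\|f\|_{H^2}=1$, then
$$
\mu\{(1-|z|^2)|f(z)|^2>t\}\le\max(1/t-1,\,0)\qquad(t>0).\tag{2}
$$
We also use the isoperimetric inequality $\ell^2\ge4\pi a(1+a)$, in the normalization of [13]. Here $a$ is the $\mu$-area of a relatively compact set with smooth boundary, and $\ell$ is its perimeter for the length element $|dz|/(\sqrt\pi(1-|z|^2))$.

The new steps are the reduction of an arbitrary carrier to an approximate basis with no loss in $K$, and a matching weight and certificate that produce the $\operatorname{sech}^2$ profile.

## 4. From weights to carriers

**Proposition 4.1 (construction).** Let $w>0$ be even and integrable on the circle. Suppose some $h\in H^1$ satisfies $|w-h|\le\rho w$ almost everywhere. Then
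$$
\mathcal J_\infty(N,K)\ge\frac{\int\mathcal F_Nw}{\int w},\qquad \mathcal F_N(\theta)=\frac1N\Big|\sum_{j=1}^Ne^{ij\theta}\Big|^2 .
$$

The carrier has eigenvalues $1-q^{-j}$, $1\le j\le N$, with $q$ large. Its left eigenvectors have the Gram matrix of the normalized exponentials $e^{ij\theta}$ in $L^2(w)$.

Separated lifetimes make the accumulated noise in different modes nearly independent, even when the eigenvectors are strongly aligned. One write vector can then drive many modes at once. The gain limits how aligned the eigenvectors can be.

## 5. From arbitrary carriers to approximate bases

### 5.1 Modes

Fix a stable $W$ of gain at most $K$ and a unit vector $v$. Let $T=W^\top$ act on $\mathbb C^N$. List its eigenvalues with multiplicity as $\lambda_j=|\lambda_j|e^{i\omega_j}$. We call $\omega_j$ the *frequency* and $\tau_j=1/(1-|\lambda_j|)$ the *lifetime* of mode $j$.

**Lemma 5.1 (mode decomposition).** There are vectors $u_1,\dots,u_N$ of norm at most one such that $a_j=\langle u_j,v\rangle\ge0$,
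$$
v^\top M_\infty v=\sum_ja_j^2,
$$
and, for every $k\ge0$,
$$
\|T^ku_j-e^{ik\omega_j}u_j\|^2\le\frac{2k}{\tau_j},\qquad \|T^ku_j\|^2\le\frac{2K^2\tau_j}{k+1}.\tag{3}
$$

We fix the vectors constructed in Appendix A.4. For a set $E$ of modes, define its Bessel bound
$$
\beta(E)=\sup_{\|c\|_2=1}\Big\|\sum_{j\in E}c_ju_j\Big\|^2 .
$$
By duality, $\sum_{j\in E}a_j^2\le\beta(E)\le|E|$.

### 5.2 Separation by lifetime and frequency

By the *$t$-arcs* we mean a partition of the circle into $t$ equal half-open arcs.

**Lemma 5.2 (separation).** Let $p\ge2$ be an integer and let $|E|\le p$.

(a) If all lifetimes in $E$ lie in $[s,S]$, where $s\ge1$, then $\beta(E)\lesssim K^2\ln(pS/s)$.

(b) Suppose all lifetimes in $E$ are at least $p^2t$. If the $t$-arcs split $E$ by frequency into $E_1,\dots,E_t$, then $\beta(E)\lesssim K^2(1+\max_l\beta(E_l))$.

(c) Let $s,m\ge1$ be integers, put $t=sp^{m+3}$, and choose at most $m$ of the $t$-arcs. There is a single $k$ such that

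- $\|T^ku_j\|\le2K/p$ whenever $\tau_j\le s$;
- $\|T^ku_j-u_j\|\le11/p$ whenever $\tau_j\ge p^2t$ and $\omega_j$ lies in a chosen arc.

Part (c) realizes an approximate projection onto slow modes as one power of $T$, so its norm is at most $K$. This matters because any constant factor lost here would change both laws. Parts (a) and (b) control the modes that (c) misses.

### 5.3 A certificate

Let $K>1$. Take vectors $x_1,\dots,x_L$, and set $x_j=0$ for all other integers $j$. For a real summable sequence $\psi=(\psi_d)_{d\ge0}$ and a cut $h\in\mathbb Z$, put
$$
X_h^+=\sum_d\psi_dx_{h+1+d},\qquad X_h^-=\sum_d\psi_dx_{h-d},
$$
$$
\mathcal Q(\psi)=\frac1\rho\sum_h\Big(K^2\|X_h^+-\rho X_h^-\|^2-\|X_h^+\|^2\Big).
$$
If the tail projections of $(x_j)$ have norm at most $K$, then $\mathcal Q\ge0$. More generally, for $\epsilon_h\ge0$, squaring gives
$$
\|X_h^+\|\le K\|X_h^+-\rho X_h^-\|+\epsilon_h\ \text{ for all }h
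\quad\Longrightarrow\quad
\mathcal Q(\psi)\ge-\frac2\rho\sum_h\epsilon_h\|X_h^+\|.\tag{4}
$$

**Lemma 5.3 (certificate).** Let $1\le b\le L$ and $r=\sqrt{1-b/L}$. Define $\phi$ by $\sinh(\gamma\zeta(rz))=\sum_d\phi_dz^{2d+1}$. Then, for arbitrary vectors $x_j$,
$$
\boxed{\ \Big\|\sum_jx_j\Big\|^2\le b^{2\gamma}\Big(1+\frac4{\sqrt b}\Big)^2L\operatorname{sech}^2(\gamma\ln L)\Big(\sum_j\|x_j\|^2-\mathcal Q(\phi)\Big).\ }
$$
The sequence $\phi$ is nonnegative and nonincreasing, with $\phi_d\lesssim(d+1)^{\gamma-1}$ and $\|\phi\|_1\le(4L)^\gamma$.

## 6. Implications: gain, structure and information

| Carrier class | Best total at fixed $K>1$ | Gain needed for total $\delta N$ |
|---|---|---|
| Normal [1, 2] | $1$ | unattainable |
| Forward and inverse gains at most $K$ [2, Theorem 3.3a] | at most $K^4$ | at least $(\delta N)^{1/4}$ |
| Feedforward | $\sim K^2\ln N$ | order $\sqrt N$ |
| All carriers | order $N^\alpha$ | order $\ln N$ |

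1. **Total memory and per-lag memory have different costs.** By Lemma 2.1, collecting $\delta N$ units within the first $O(N)$ lags needs gain of order $\sqrt N$. The amplification requirement of [1] holds in that sense. For the sum over all lags, logarithmic gain suffices.

2. **A bound on inverse powers is restrictive.** Two-sided power bounds cap the memory independently of dimension. A forward bound alone allows polynomial growth.

3. **The orders carry over to Shannon information.** The temporal Fisher matrix $\mathbf J_{kl}=(W^kv)^\top C_n^{-1}W^lv$ satisfies $0\preceq\mathbf J\preceq I$. For independent Gaussian inputs of variance $P$, the mutual information between inputs and state is $\frac12\ln\det(I+P\mathbf J)$. This lies between $\frac12\ln(1+P)$ and $\frac P2$ times the Fisher total.

## 7. Limitations and open problems

Long horizons are unavoidable. By (1), a total $J$ requires $\ln n\ge J/K^2-1$. Our carriers have lifetimes and state variances exponential in $N$, so they do not evade the dynamic-range limits of [1]. The optimum under joint constraints on gain, dimension and horizon remains open.

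Theorem 3.1 comes with no rate and should not be used to predict the values measured at $N=32$ in [2]. We do not identify the best constant in Theorem 3.2, or decide whether $\mathcal J(N,1)=H_N$. All results concern time-invariant linear writers with isotropic Gaussian noise. They do not cover the time-varying store coupling of [2].

## 8. Related work

**Fisher memory.** The trace budget and lag bound come from [1], and the finite-horizon formulation from [2]. Together they give $\min\{N,K^2H_n\}$, which reduces to $N$ at long horizons. We know of no earlier sublinear bound that depends only on forward gain and dimension. Orhan and Pitkow [3] use amplifying chains as initializations. Kerg et al. [4] observe numerically that a nonzero diagonal can raise the total above that of a delay line. Qian and Pehlevan [14] study trade-offs among activity, weights and noise for recall at one delay.

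**Bases and power-bounded matrices.** McCarthy and Schwartz [8] and Nikolski [15] relate conditional bases to dimension growth in the Kreiss matrix theorem. Veraar and van Winden [16] combine a power weight with lacunary multipliers to violate a square-function estimate. These constructions are the closest precedents for Proposition 4.1. Li and Zhou [17] find the sharp ratio between quadratic Lyapunov bounds and transient peaks, also using separated scales and rational orthonormal functions. Their objective is different, and their gain is unconstrained.

**Extremal profiles.** The $\operatorname{sech}^2$ profile occurs in Turner's minimum-mass bar with a tip load [18], and that analogy suggested the weight in Appendix A.3. The level-set estimate in Appendix A.9 follows Talenti's method [19].

## Conclusion

Transient gain sets how much of the Fisher budget one write direction can hold. The optimum is logarithmic in dimension at unit gain, polynomial at every larger fixed gain, and extensive once the gain reaches order $\ln N$. The delay line is the stationary optimum in the first regime. In the other two, carriers with aligned modes and separated lifetimes exceed it by a power of $N$.

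## Appendix A. Proofs

### A.1 Lag bound and horizon reduction

For weights $p_0,\dots,p_k$ summing to one, $W^kv=\sum_mW^{k-m}(p_mW^mv)$. The operator $C_n^{-1/2}[I,W,\dots,W^{n-1}]$ has norm one, so
$$
J_n(k)\le p_0^2+K^2\sum_{m=1}^kp_m^2 .
$$
Minimizing gives $K^2/(K^2+k)\le K^2/(k+1)$, and summing gives (1). The argument also applies to complex unit vectors $v$ and to $n=\infty$.

In Lemma 2.2, the first inequality follows from $M_n\to M_\infty$ for stable $W$. For the second, let $W$ have gain at most $K$ up to horizon $n$, and put $r^n=\eta/K$. Then $\|(rW)^n\|\le\eta$, so $rW$ is stable with gain at most $K$. Grouping powers into blocks of length $n$ gives $C_\infty(rW)\preceq C_n/(1-\eta^2)$. Therefore
$$
J_n(k;W)\le\frac{r^{-2k}}{1-\eta^2}J_\infty(k;rW).
$$
For $k\le\eta n/\ln(K/\eta)$ we have $r^{-2k}\le e^{2\eta}$. Bound the remaining lags by (1). $\square$

### A.2 Carriers from weights

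The Gram matrix $\Gamma$ of the normalized functions $e^{ij\theta}$, $1\le j\le N$, in $L^2(w)$ is real and positive definite, with unit diagonal. Set
$$
U=\Gamma^{1/2},\qquad \lambda_j=1-q^{-j},\qquad W^\top=U\operatorname{diag}(\lambda_j)U^{-1},\qquad q>1.
$$

Let $f$ and $g$ be trigonometric polynomials with indices $\ge l$ and $<l$ respectively. Since $\int f\bar gh=0$,
$$
\Big|\int f\bar gw\Big|\le\rho\|f\|_w\|g\|_w,\qquad\text{so}\qquad \|f+g\|_w^2\ge(1-\rho^2)\|f\|_w^2 .
$$
Hence the spectral projection $\Pi_l$ of $W^\top$ onto the modes $j\ge l$ has norm at most $K$. With $\lambda_0=0$ and $k\ge1$, we have $(W^\top)^k=\sum_l(\lambda_l^k-\lambda_{l-1}^k)\Pi_l$. The coefficients are nonnegative and sum to at most one, so the gain is at most $K$.

Put $a=U^\top v$ and
$$
P_{jl}=\frac{\sqrt{(1-\lambda_j^2)(1-\lambda_l^2)}}{1-\lambda_j\lambda_l}\le2q^{-|j-l|/2}.
$$
Since $P$ has unit diagonal, $\|P\|\le1+4/(\sqrt q-1)$. The Schur product theorem gives $\Gamma\circ P\preceq\|P\|I$. Expressing the signal and noise covariances in the eigenbasis,
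$$
v^\top M_\infty v=\operatorname{tr}\big[(\Gamma\circ P)^{-1}(aa^\top\circ P)\big]\ge\|a\|^2/\|P\|.
$$
The maximum of $\|a\|^2$ is $\lambda_{\max}(\Gamma)\ge\mathbf 1^\top\Gamma\mathbf 1/N=\int\mathcal F_Nw/\int w$. Let $q\to\infty$. $\square$

### A.3 Lower bounds in Theorems 3.1 and 3.2

The odd function $\zeta$ maps the disc onto the strip $|\operatorname{Im}\zeta|<\pi/2$. Thus
$$
h_0(z^2)=\frac{\sinh\zeta(z)}{K^2\sinh(2\gamma\zeta(z))}
$$
defines an analytic function on the disc. It is $O_K(|1-z^2|^{2\gamma-1})$, so $h_0\in H^1$. At $z=e^{i\theta/2}$ we have $\zeta=\sigma\pm i\pi/2$, where $\sigma=\ln\cot(|\theta|/4)$. Write $c=\cosh2\gamma\sigma$ and $s=\sinh2\gamma\sigma$, and define
$$
w_0(\theta)=\frac{\cosh\sigma}{K(c+\rho)}.
$$
Then $h_0/w_0=(c+\rho)/(c\mp iK\rho s)$. Using $K^2\rho^2=K^2-1$,
$$
\Big|1-\frac{h_0}{w_0}\Big|^2=\rho^2\frac{1+K^2s^2}{c^2+(K^2-1)s^2}=\rho^2 .
$$
So $w_0$ is admissible in Proposition 4.1. Since $\cosh\sigma\,|d\theta|=2|d\sigma|$, the measure $w_0\,d\theta/2\pi$ gives $\sigma\in(0,\infty)$ the density
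$$
\frac{2}{\pi K(\cosh2\gamma\sigma+\rho)}.\tag{5}
$$
Its mass is one, because $\int_0^\infty(\cosh u+\cos a)^{-1}du=a/\sin a$.

**Fixed gain.** The density (5) is at least $e^{-2\gamma\sigma}/(\pi K)$, and $2\gamma K\le1$. The arc $|\theta|\le\pi/N$ contains $\{\sigma\ge\ln(4N/\pi)\}$, so its mass is at least $N^{-2\gamma}/4$. On this arc $\mathcal F_N\ge4N/\pi^2$. Hence $\mathcal J_\infty\ge N^\alpha/\pi^2$.

**Logarithmic gain.** Fix $\xi>0$ and let $K=\ln N/(\pi\xi)$, so that $\gamma\ln N\to\xi$. Also fix $b>2$ and $0<\eta<1$. Put $\varepsilon=1/(N\ln N)$ and $I=\{|\theta|\le b\varepsilon\}$.

Let $w_1,h_1$ be the Poisson means of $w_0,h_0$ at radius $1-\varepsilon$. Averaging preserves $|w_1-h_1|\le\rho w_1$. Since $\sinh\zeta=2z/(1-z^2)$, uniformly on $I$ we have
$$
K^2h_1=\frac{2+o(1)}{(\varepsilon-i\theta)\sinh2\xi}.
$$
Define $w=(2-\eta)K^2\operatorname{Re}h_1$ on $I$, and $w=w_1$ elsewhere. On $I$, the condition $|w-h_1|\le\rho w$ is equivalent to
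$$
|h_1|^2\le\eta(2-\eta)K^2(\operatorname{Re}h_1)^2 .
$$
This holds for large $N$, because $\operatorname{Re}h_1/|h_1|\ge(1+b^2)^{-1/2}-o(1)$ and $K\to\infty$. So $w$ is admissible, and
$$
\int_Iw\longrightarrow\frac{2-\eta}{\sinh2\xi}\cdot\frac2\pi\arctan b .
$$
By (5), the $w_0$-mass of $\{|\theta|>\varepsilon\}$ tends to $\int_0^\xi\operatorname{sech}^2u\,du=\tanh\xi$. The Poisson kernel has mass $O(1/b)$ outside $|\theta|\le(b-1)\varepsilon$. Hence the $w$-mass outside $I$ is at most $\tanh\xi+O(1/b)+o(1)$.

Finally, $\mathcal F_N/N\to1$ uniformly on $I$. Apply Proposition 4.1 and let $N\to\infty$, then $b\to\infty$ and $\eta\to0$:
$$
\liminf\frac{\mathcal J_\infty}{N}\ge\frac{2/\sinh2\xi}{\tanh\xi+2/\sinh2\xi}=\operatorname{sech}^2\xi.\qquad\square
$$

### A.4 Mode decomposition

Let $R=C_\infty^{-1/2}$. For a unit vector $y$, the trajectory $g_k=T^kRy$ satisfies $\sum_{k\ge0}\|g_k\|^2=1$. We claim that
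$$
\|f(T)R\|\le\|f\|_2\quad(f\in H^2),\qquad
\|f(T)R\|\le\frac{K\|f\|_\infty}{\sqrt{t+1}}\quad(f\in z^tH^\infty).\tag{6}
$$
The first bound is Cauchy–Schwarz. For the second, set $g_k=0$ for $k<0$ and $G_k=\sum_l\hat f(l)g_{l+k}$. Plancherel gives $\sum_{k\in\mathbb Z}\|G_k\|^2\le\|f\|_\infty^2$. For $0\le k\le t$ we have $f(T)Ry=T^kG_{-k}$. Take squared norms and average over these $k$.

Define the Takenaka–Malmquist functions and their Blaschke product by
$$
\Phi_j(z)=\frac{\sqrt{1-|\lambda_j|^2}}{1-\bar\lambda_jz}\prod_{l<j}\frac{z-\lambda_l}{1-\bar\lambda_lz},\qquad B(z)=\prod_{l\le N}\frac{z-\lambda_l}{1-\bar\lambda_lz}.
$$
The $\Phi_j$ and the functions $z^kB$, $k\ge0$, together form an orthonormal basis of $H^2$. By Cayley–Hamilton, $B(T)=0$. Parseval's identity therefore gives
$$
v^\top M_\infty v=\sum_{j=1}^N\|R\,\Phi_j(T)^*v\|^2 .\tag{7}
$$
Write $R\,\Phi_j(T)^*v=a_jy_j$ with $a_j\ge0$ and $\|y_j\|=1$, and put
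$$
u_j=\Phi_j(T)Ry_j .
$$
Then $\langle u_j,v\rangle=a_j$, and $\|u_j\|\le1$ by (6).

On the circle, $|\Phi_j|^2$ is the Poisson kernel at $\lambda_j$. Thus $\|\Phi_j\|_\infty^2\le2\tau_j$ and
$$
\|(z^k-e^{ik\omega_j})\Phi_j\|_2^2=2(1-|\lambda_j|^k)\le2k/\tau_j .
$$
Applying (6) to this function and to $z^k\Phi_j$ proves (3). $\square$

### A.5 Separation estimates

Throughout, $\|c\|_2=1$, so $\sum_{j\in E}|c_j|\le\sqrt p$.

**(a)** Put $t=\lfloor s/p\rfloor$ and $t'=\lceil pS\rceil$. Let $\chi(k)$ equal one on $[0,t']$, decrease linearly to zero at $2t'$, and vanish afterwards. Split each $\Phi_j$ into a head, a middle and a tail by multiplying its Taylor coefficients by $1_{k<t}$, $\chi-1_{k<t}$ and $1-\chi$.

The head vanishes if $t=0$. Otherwise take $r^2=t/(t+1)$. The squared $H^2$ norm of the head is at most
$$
e\int|\Phi_j(re^{i\theta})|^2\le e\,\frac{1-|\lambda_j|^2}{1-r^2}\lesssim\frac1p .
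$$
The tail lies in $z^{t'}H^\infty$. Its supremum norm is at most $4\sqrt{2S}$, since the de la Vallée Poussin kernel has $L^1$ norm at most three. By (6), the heads and tails together contribute $O(K)$ to $\|\sum c_ju_j\|$.

Pairing the middle contribution with a unit vector $v'$ gives
$$
\sum_{t\le k<2t'}\chi(k)\Big\langle\sum_jc_j\hat\Phi_j(k)y_j,\ RW^kv'\Big\rangle .
$$
Orthonormality of the $\Phi_j$ gives $\sum_k\|\sum_jc_j\hat\Phi_j(k)y_j\|^2=1$. By Cauchy–Schwarz and (1), the squared modulus of the pairing is at most $K^2(1+\ln(4p^2S/s))$.

**(b)** For $0\le k<pt$ let $Y_k=\sum_jc_je^{-ik\omega_j}u_j$. By (3), $\|T^kY_k-Y_0\|\le\sqrt2$. Hence
$$
\|Y_0\|^2\le4+\frac{2K^2}{pt}\sum_{k<pt}\|Y_k\|^2 .
$$
Expand $\|Y_k\|^2$ by arcs. Equal or adjacent arcs contribute at most $3\max_l\beta(E_l)$. In every other pair the frequencies are at distance at least $2\pi/t$, so the average over $k$ of the phase factor has modulus at most $1/(2p)$. These pairs contribute at most $1/2$ to the average.

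**(c)** Dirichlet's theorem gives $k=lsp^2$, with $1\le l\le p^m$, such that $k\omega$ is within $2\pi/p$ of $2\pi\mathbb Z$ for the midpoint $\omega$ of each chosen arc. Since $k\le t/p$, we have $|e^{ik\omega_j}-1|\le3\pi/p$ throughout those arcs. Both claims follow from (3) and $sp^2\le k\le t/p$. $\square$

### A.6 The certificate

Put $w(\theta)=\|\sum_jx_je^{ij\theta}\|^2$ and $F_\psi(\theta)=\sum_d\psi_de^{i(d+1/2)\theta}$. Plancherel in $h$ gives
$$
\sum_h\|X_h^\pm\|^2=\int|F_\psi|^2w,\qquad
\mathcal Q(\psi)=2K^2\int\big(\rho|F_\psi|^2-\operatorname{Re}F_\psi^2\big)w.\tag{8}
$$
Let $z=re^{i\theta/2}$ and $\zeta(z)=\sigma+i\vartheta$, so that $\sigma\ge0$, $|\vartheta|<\pi/2$ and $F_\phi=\sinh\gamma\zeta$. Then
$$
2|F_\phi|^2=\cosh2\gamma\sigma-\cos2\gamma\vartheta,\qquad 2\operatorname{Re}F_\phi^2=\cosh2\gamma\sigma\cos2\gamma\vartheta-1 .
$$
Substitution in (8) gives
$$
\sum_j\|x_j\|^2-\mathcal Q(\phi)=\int\Omega w,\qquad
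\Omega=\frac{\cosh2\gamma\sigma+\rho}{1+\rho}\cdot\frac{\cos2\gamma\vartheta-\rho}{1-\rho}.
$$
The first factor is at least $\cosh^2\gamma\sigma$. The second equals $1-\sin^2(\gamma\vartheta)/\sin^2(\gamma\pi/2)$. It is nonincreasing in $\gamma\in(0,1/2]$, because $u\cot u$ decreases, and it equals $\cos\vartheta$ at $\gamma=1/2$. Therefore $\Omega\ge\cosh^2(\gamma\sigma)\cos\vartheta$.

Put $g=1+L|\theta|/b$, so that $|1-z^2|\le bg/L$. Then
$$
\cos\vartheta=\frac{1-r^2}{|1-z^2|}\ge\frac1g,\qquad e^\sigma=\frac{|1+z|^2}{|1-z^2|}\ge\frac L{bg}.
$$
It follows that $\cosh(\gamma\ln L)\le(bg)^\gamma\cosh\gamma\sigma$, and hence $1/\Omega\le b^{2\gamma}g^2\operatorname{sech}^2(\gamma\ln L)$.

Let $V$ be the trigonometric polynomial whose coefficients equal one on $[1,L]$ and fall linearly to zero in $\lceil L/b\rceil$ steps on each side. It satisfies $\|V\|_2^2\le L(1+2/b)$ and $\|(1-e^{i\theta})V\|_2^2\le2b/L$. Thus $\|gV\|_2\le\sqrt L(1+4/\sqrt b)$. The certificate follows from
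$$
\Big\|\sum_jx_j\Big\|^2\le\Big(\int|V|\sqrt w\Big)^2\le\int\frac{|V|^2}{\Omega}\int\Omega w .
$$

For the coefficients, deform Cauchy's formula onto the cuts $\pm[1,\infty)$:
$$
\phi_d=r^{2d+1}\,\frac{2\sin\pi\gamma}{\pi}\int_0^1\cosh(\gamma\zeta(s))\,s^{2d}\,ds .
$$
This gives positivity and monotonicity. Since $\cosh(\gamma\zeta(s))\le2(1-s)^{-\gamma}$, it also gives the decay bound. Finally, $\|\phi\|_1=\sinh\gamma\zeta(r)\le(4L)^\gamma$. $\square$

### A.7 Upper bound in Theorem 3.1

Fix $\xi>0$ and let $K=\ln N/(\pi\xi)$. Suppose that, along a sequence $N\to\infty$, stable carriers of gain at most $K$ have $\sum_ja_j^2\ge\delta'N$. Fix $0<\delta<\delta'$. Constants in this subsection may depend on $\xi,\delta,\delta'$.

Since $a_j\le1$, the set $G=\{j:a_j^2\ge\delta\}$ has at least $(\delta'-\delta)N$ elements. Every $E\subseteq G$ satisfies $\beta(E)\ge\delta|E|$. We combine this with Lemma 5.2, taking $p=N$.

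Apply part (b) to one representative from each occupied arc. This gives an integer $m=O(K^2)$ such that, for every $t$, the modes of $G$ with lifetime at least $N^2t$ occupy at most $m$ of the $t$-arcs.

By part (a), each lifetime interval $[s,2sN^{m+5}]$ contains $O(K^2m\ln N)=O(\ln^5N)$ modes of $G$. A greedy choice therefore selects $L\gtrsim N/\ln^5N$ modes of $G$ whose successive lifetimes have ratio at least $2N^{m+5}$. Let $x_1,\dots,x_L$ be their vectors, in increasing order of lifetime.

For a cut $1\le h<L$, apply part (c) with $s$ the ceiling of the $h$-th selected lifetime. All later selected modes have lifetime at least $N^2t$ and lie in at most $m$ arcs. Applying the resulting power $T^k$ to $X_h^+-\rho X_h^-$ gives the hypothesis of (4), for $\psi=\phi$, with $\epsilon_h=13K\|\phi\|_1/N$. At all other cuts one of $X_h^\pm$ vanishes, and $\epsilon_h=0$ suffices.

Since $\|X_h^+\|\le\|\phi\|_1=O(1)$, we obtain $\mathcal Q(\phi)\ge-o(L)$. Pairing with $v$ gives $\|\sum x_j\|\ge\sqrt\delta L$. For fixed $b$, Lemma 5.3 now yields
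$$
\delta\le b^{2\gamma}(1+4/\sqrt b)^2\operatorname{sech}^2(\gamma\ln L)\,(1+o(1)).
$$
Here $\gamma\to0$ and $\gamma\ln L\to\xi$. Let $N\to\infty$, then $b\to\infty$ and $\delta\uparrow\delta'$. This gives $\delta'\le\operatorname{sech}^2\xi$.

Together with A.3, this proves $\mathcal J_\infty/N\to\operatorname{sech}^2\xi$. The additive term in Lemma 2.2 is $o(N)$ and $\eta$ is arbitrary, so $\mathcal J/N$ has the same limit. Both ratios are monotone in $\xi$ and lie in $[0,1]$. The limit is continuous and runs from one to zero, so the convergence is uniform. $\square$

### A.8 Upper bound in Theorem 3.2

Constants in this subsection depend only on $K>1$. Put $\kappa=\alpha^2/4$. For the given stable carrier and write vector, let $A\ge1$ be the least number such that
$$
\beta(E)\le A|E|^\alpha\quad\text{for every set }E\text{ of modes}.
$$
Then $v^\top M_\infty v\le AN^\alpha$. By Lemma 2.2 it suffices to prove $A\lesssim1$.

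**Step 1: cuts with a power-saving error.** Let $E=E_-\sqcup E_+$ have at most $p$ modes, where $p\ge2$, and suppose no lifetime in $E_-$ exceeds one in $E_+$. Write $Y_Z=\sum_{j\in Z}c_ju_j$. We claim
$$
\|Y_{E_+}\|\le K\|Y_E\|+O\big(\sqrt A\,p^{\alpha/2-\kappa}\|c\|_2\big).\tag{9}
$$
We may assume $E_-\neq\emptyset$. Put $s=\lceil\max_{E_-}\tau_j\rceil$, $m=\lceil p^{\alpha/2}\rceil$ and $t=sp^{m+3}$. Remove two sets from $E_+$:

- $Z_1$ consists of the modes with lifetime below $p^2t$. By Lemma 5.2(a), $\beta(Z_1)\lesssim m\ln p$.
- $Z_2$ consists of the remaining modes whose $t$-arc contains at most $p/m$ remaining modes. By Lemma 5.2(b), $\beta(Z_2)\lesssim1+A(p/m)^\alpha$.

Both bounds are $O(Ap^{\alpha-2\kappa})$, since $\alpha<1$. The rest of $E_+$, call it $H$, occupies at most $m$ arcs. Lemma 5.2(c) gives
$$
\|Y_H\|\le K\|Y_H+Y_{E_-}\|+O(\|c\|_2).
$$
Restoring $Z_1$ and $Z_2$ by the triangle inequality proves (9).

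**Step 2: short test sequences.** Assume $A>1$. Choose a set of $L$ modes and a unit coefficient vector $c$ that attain $A$. Number these modes by increasing lifetime and put $x_j=c_ju_j$. Lemma 5.3 with $b=1$, together with $\operatorname{sech}^2(\gamma\ln L)\le4L^{-2\gamma}$, gives
$$
A\le100\,(1-\mathcal Q(\phi)).\tag{10}
$$
If $\psi$ is supported in $[0,\ell)$ for an integer $\ell\ge1$, then
$$
\int|F_\psi|^2w\le A\ell^\alpha\|\psi\|_2^2,\qquad
-\mathcal Q(\psi)\lesssim A\ell^{\alpha-\kappa}\|\psi\|_2^2,\qquad
-\mathcal Q(\psi)\lesssim\ell\|\psi\|_2^2.\tag{11}
$$
For the first bound, apply the definition of $A$ to each $X_h^+$, sum over $h$, and use (8). For the second, (9) with $p=2\ell$ supplies errors in (4) with $\sum_h\epsilon_h^2\lesssim A\ell^{\alpha-2\kappa}\|\psi\|_2^2$. Then use Cauchy–Schwarz and the first bound. The third follows from $\mathcal Q(\psi)\ge-\rho^{-1}\sum_h\|X_h^+\|^2$ and $\beta(E)\le|E|$.

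**Step 3: decay between scales.** Taking $\psi=1_{[0,\ell)}$ in (11) gives $\int_{|\theta|\le\pi/\ell}w\lesssim A\ell^{-2\gamma}$. Since $2\gamma<1$, a dyadic summation gives, for integers $b\ge0$,
$$
\int\min\big(1,2^{-b}/|\theta|\big)\,w\lesssim A2^{-2\gamma b}.
$$
Let $I_a=\{d:2^a\le d+1<2^{a+1}\}$. For a sequence $g$, let $\|g\|_{(a)}$ be its supremum norm plus its variation on $I_a$. The monotonicity and decay of $\phi$, with summation by parts, give
$$
|F_{\phi g1_{I_a}}(\theta)|\lesssim\|g\|_{(a)}\,2^{\gamma a}\min\big(1,2^{-a}/|\theta|\big).
$$
Write $\mathcal Q(\psi,\psi')=\sum q_{dd'}\psi_d\psi'_{d'}$ for the symmetric bilinear form of $\mathcal Q$. By (8), its modulus is at most $4K^2\int|F_\psi||F_{\psi'}|w$. Hence, for $a\le b$,
$$
|\mathcal Q(\phi g1_{I_a},\phi g'1_{I_b})|\lesssim A\,2^{-\gamma(b-a)}\|g\|_{(a)}\|g'\|_{(b)}.\tag{12}
$$

**Step 4: localization.** Put $\nu=1-\kappa/(2\alpha)$. Fix a real smooth function $\chi$ supported in $[\ln\nu,0]$ with $\int_{\mathbb R}\chi^2\,dy=1$. For a large parameter $D\ge3$, set
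$$
\chi_y(d)=\chi\big(\ln\ln(d+D)-y\big),\qquad y\in\mathbb R .
$$
Since $\int\chi_y(d)^2dy=1$ for every $d$,
$$
\mathcal Q(\phi)=\int\mathcal Q(\chi_y\phi)\,dy+\frac12\int\sum_{d,d'}q_{dd'}\phi_d\phi_{d'}\big(\chi_y(d)-\chi_y(d')\big)^2dy.\tag{13}
$$
Everything converges absolutely, because $q$ is bounded and $\phi$ is summable.

Consider the block $d\in I_a$, $d'\in I_b$ of the last term, with $a\le b$. Let $V_y$ be the variation of $\chi_y$ on $I_a\cup\dots\cup I_b$. With $g=\chi_y-\chi_y(2^a-1)$, expand the square as $g(d)^2-2g(d)g(d')+g(d')^2$. By (12), the block is $O(A2^{-\gamma(b-a)}V_y^2)$.

On $I_a\cup\dots\cup I_b$, the function $\ln\ln(d+D)$ increases by $O\big((b-a+1)/(a+\ln D)\big)$. By Minkowski's inequality, $(\int V_y^2dy)^{1/2}$ is at most $\|\chi'\|_2$ times this increase. The last term of (13) is therefore bounded in modulus by a constant times
$$
A\sum_{0\le a\le b}2^{-\gamma(b-a)}\frac{(b-a+1)^2}{(a+\ln D)^2}\lesssim\frac A{\ln D}.
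$$

For the first term put $\ell=\exp(e^y)$. The sequence $\chi_y$ is supported where $\ell^\nu\le d+D\le\ell$, so it vanishes unless $\ell\ge D$. There are two remaining ranges.

- The range $D\le\ell<(2D)^{1/\nu}$ is a bounded interval of $y$. Since $\|\phi\|_2\lesssim1$, the third bound in (11) shows that it contributes at least $-c(K,D)$, a constant independent of $A$ and $L$.
- If $\ell^\nu\ge2D$, the support has $d\ge\ell^\nu/2$, so $\|\chi_y\phi\|_2^2\lesssim\ell^{-\nu\alpha}$. The second bound in (11) gives $-\mathcal Q(\chi_y\phi)\lesssim A\ell^{-\kappa/2}$. Since $dy=d\ell/(\ell\ln\ell)$, this range contributes at least $-O(AD^{-\kappa/2})$.

**Step 5: absorption.** We have shown $-\mathcal Q(\phi)\le c(K,D)+O(A/\ln D)$. Choose $D$, depending only on $K$, so that the last term is at most $A/200$. Then (10) gives $A\le200(1+c(K,D))$. $\square$

### A.9 Unit gain

The delay line has $J_\infty(k)=1/(k+1)$ for $k<N$, which gives the lower bounds.

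For the upper bounds let $\|T\|\le1$. At finite horizon we may replace $T$ by $rT$ and let $r\uparrow1$, so assume $T$ is stable. With $\Delta=(I-T^*T)^{1/2}$,
$$
I=\sum_{l\ge0}T^{*l}\Delta^2T^l,\qquad C_n=\sum_{l\ge0}\min(l+1,n)\,T^{*l}\Delta^2T^l .
$$
The vector-valued function $g(z)=\sum_lz^l\Delta T^lv$ has real coefficients and $H^2$ norm one. For $f\in H^\infty$ and $x\in\mathbb C^N$, the first identity gives
$$
\langle f(T)x,v\rangle=\sum_l\big\langle\Delta T^lx,\ \overline{\widehat{fg}(l)}\big\rangle .
$$
By Cauchy–Schwarz and the second identity,
$$
\|C_n^{-1/2}f(T)^*v\|^2\le\sum_l\frac{\|\widehat{fg}(l)\|^2}{\min(l+1,n)}
\le\int_{\mathbb D}(1-|z|^2)^2|f|^2\|g\|^2d\mu+\frac{\|fg\|_2^2}{n}.\tag{14}
$$

Inequality (2) also holds for vector-valued functions, since their norms are dominated by the scalar outer function with the same boundary modulus. Thus the decreasing $\mu$-rearrangement of $(1-|z|^2)\|g\|^2$ is at most $1/(1+s)$.

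**Stationary case.** Sum (14) over $f=\Phi_j$ with $n=\infty$. By (7) and the identity $(1-|z|^2)\sum_j|\Phi_j|^2=1-|B|^2$,
$$
v^\top M_\infty v\le\int_{\mathbb D}(1-|B|^2)(1-|z|^2)\|g\|^2d\mu .
$$
Let $a(t)=\mu\{|B|<t\}$ for $0<t<1$. At each regular value, $\int_{|B|=t}|\nabla\ln|B||\,|dz|=2\pi N$. The isoperimetric inequality, Cauchy–Schwarz and the coarea formula give
$$
4\pi a(1+a)\le\ell^2\le2\pi N\,t\,a'(t),
$$
where $\ell$ is the hyperbolic length of $\{|B|=t\}$. Integrating from $t$ to one yields $a/(1+a)\le t^{2/N}$. The decreasing rearrangement of $1-|B|^2$ is therefore at most $1-(s/(1+s))^N$. The Hardy–Littlewood rearrangement inequality now gives
$$
v^\top M_\infty v\le\int_0^\infty\Big[1-\Big(\frac s{1+s}\Big)^N\Big]\frac{ds}{1+s}=\int_0^1\frac{1-u^N}{1-u}\,du=H_N .
$$

**Finite horizon.** On polynomials of degree below $n$, the map $f\mapsto f(T)$ has rank at most $N$. Let $(f_j)$ be an orthonormal basis of the orthogonal complement of its kernel. Then $v^\top M_nv=\sum_j\|C_n^{-1/2}f_j(T)^*v\|^2$.

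On the circle $\sum_j|f_j|^2\le n$, so the last terms of (14) sum to at most one. In the disc, $(1-|z|^2)\sum_j|f_j|^2\le1$. By (2), the decreasing rearrangement of this function is also at most $N/(1+s)$. Hence
$$
v^\top M_nv\le1+\int_0^\infty\min\Big(1,\frac N{1+s}\Big)\frac{ds}{1+s}=2+\ln N.\qquad\square
$$
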